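\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\begin{document}

\title{Degree Sequences with Large Minimum Degree Determine the
Synchronizability of Almost All Their Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with the same degrees can have very different Laplacian spectra. We
show that such differences are rare when the minimum degree is large. For every
graphic sequence with minimum degree $\delta\geq1$ and every
$0<\varepsilon\leq1$, all but a fraction $Ce^{-c\varepsilon\sqrt{\delta}}$ of
the labelled simple realizations have a Laplacian quadratic form within a
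factor $1\pm\varepsilon$ of the average form. Here $C$ and $c$ are absolute
constants, and nothing is assumed about the number of vertices, the maximum
degree, or the shape of the distribution. Hence the degrees determine every
eigenvalue of a typical realization, however small, up to a relative error
$O(\delta^{-1/2})$, which is the best possible order. In particular, as
$\delta\to\infty$ the proportion of poor synchronizers obeys a zero-one law
with a sharp threshold. The proof treats the difference of two random
realizations as a randomly signed graph.
\end{abstract}

\section{Introduction}

Large networks are often classified by their degrees, whereas the
synchronization of a system coupled along a network depends on the Laplacian
eigenvalues, above all on the spectral gap $\lambda_1$. Atay,
B\i y\i ko\u{g}lu and Jost \cite{ABJ} showed that the first description does
not determine the second. Under mild conditions, a degree sequence has a
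connected realization whose gap is at most of the order of the reciprocal of
the number of edges (see also \cite{ABJ2,Wu}). They asked what proportion of
the realizations of a given sequence are poor synchronizers, and left the
question open. Behind it lies a more basic one: do two typical networks with
the same degrees synchronize in the same way?

Much is known when the degrees are nearly equal. The nontrivial normalized
Laplacian eigenvalues of a random $d$-regular graph are $1+O(d^{-1/2})$
\cite{FKS,BFSU,CGJ,TY}, and the best constant is known for fixed $d$
\cite{Friedman}. For bounded irregular degrees with minimum $\delta$, the
limiting spectral distribution extends to $1\pm2\sqrt{\delta-1}/\delta$; see
\cite{DM}. Power-law configuration models have conductance bounded away from
zero \cite{GMS}. General sequences behave differently, because large hubs can
force a bottleneck into every realization. Addario-Berry, Reed and Yap
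\cite{ARY} give such examples, along with upper bounds on mixing times for
sequences having a giant component. There are also approximations in cut
distance by models with independent edges \cite{CDS,Mehrdad}, and in such
models the normalized Laplacian concentrates when the expected degrees are much
larger than $\log n$, where $n$ is the number of vertices \cite{Oliveira}.
These approximations have additive errors. They give no information about a gap
smaller than the error, which is the case of interest for poor
synchronization.

Here we prove a multiplicative estimate for all degree sequences with positive
entries. Let $\bar\lambda_i$ be the eigenvalues of the Laplacian averaged over
all realizations, and let $\delta$ be the minimum degree.
Theorem~\ref{thm:main} shows that, for $0<\varepsilon\leq1$,
\[
(1-\varepsilon)\bar\lambda_i\leq\lambda_i(G)\leq(1+\varepsilon)\bar\lambda_i
\qquad\text{for all }i,
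\]
except for a fraction $Ce^{-c\varepsilon\sqrt\delta}$ of the realizations $G$.
In fact the quadratic forms are comparable, so that $G$ is a spectral
sparsifier of the average network. Sparsification by independent sampling costs
a factor $\log n$ in the degrees \cite{SS}. Prescribing the degrees removes
this factor, and the error has the same order as in the deterministic
construction of \cite{BSS}, with the minimum degree in place of the average
degree. The statement is informative once $\varepsilon\sqrt\delta$ exceeds an
absolute constant. It answers the question of \cite{ABJ} whenever
$\delta\to\infty$, however slowly: the proportion of realizations with gap
below a given level passes from $o(1)$ to $1-o(1)$ at the level
$(1+o(1))\bar\lambda_1$. We also show that, for large $\delta$, the slow modes
of a typical realization are close to functions of the degree, and that there
are no slow modes if the hubs carry a small share of the edges.

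The proof compares two independent realizations. Their difference is a random
signing of a graph, conditioned to be balanced at every vertex. We show that
this conditioning costs only a constant factor for each vertex needed to cover
the edges under study, and deduce a bound for quadratic forms that does not
involve $n$. Applying the bound separately at each scale of degrees turns it
into a relative estimate. Several ingredients have precedents. Dyadic
decompositions and the spectra of random signings are used in \cite{FKS,BL},
alternating trails in \cite{KTV}, and the splitting of vertices to count
Eulerian orientations in \cite{Schrijver}. The role of the Laplacian
determinant in such counts is known for expanding graphs \cite{IMZ}. Random
vertex elimination is compared with a Schur complement in \cite{KS}, and the
encoding of a set by a small sample goes back to \cite{Sapozhenko}.

\section{Degree sequences and pairs of realizations}
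\label{sec:pairs}

All graphs are simple unless stated otherwise. We fix a graphic sequence
$\pi=(d_1,\dots,d_n)$ with
\[
d_{\max}=d_1\geq\dots\geq d_n=\delta\geq1 .
\]
A \emph{realization} is a graph on $\{1,\dots,n\}$ in which each vertex $v$ has
degree $d_v$. Throughout, $G$ and $G'$ are independent uniformly random
realizations with adjacency matrices $A$ and $A'$, and
\[
\bar A=[p_{uv}]=\E A,\qquad \sigma=A-A'.
\]
The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means
$a\leq Cb$. We write $|x|$ for the Euclidean norm of a vector and
$\|X\|_q=(\E|X|^q)^{1/q}$ for a random variable.

We begin with a form of the familiar fact that vertices of higher degree are
more likely neighbors.

\begin{lemma}
\label{lem:switch} Let $z<v$ and $u\notin\{z,v\}$. There is an injection from
the realizations containing $uv$ but not $uz$ to those containing $uz$ but not
$uv$, which replaces two edges $uv,zy$ by $uz,vy$. In particular,
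$p_{uz}\geq p_{uv}$.
\end{lemma}

\begin{proof}
Fix the set $Y$ of vertices other than $z,v$ that are adjacent to exactly one
of them, and fix all edges except those between $Y$ and $\{z,v\}$. A
realization is then a choice of the $a$ neighbors of $v$ in $Y$, where $a$ is
fixed and $b=|Y|-a\geq a$. Suppose $u\in Y$ and $a\geq1$. The choices
containing $u$ correspond to the $(a-1)$-subsets of $Y-\{u\}$, and the others
to its $a$-subsets. Each set of the first kind lies in $b$ sets of the second
kind, and each set of the second kind contains $a$ of the first. Hall's theorem
gives the injection.
\end{proof}

Let $F$ be a fixed set of pairs of vertices. Let $h_v$ be the number of edges
of $G\cap F$ at $v$ plus the number of edges of $G'\cap F$ at $v$, and put
$h(U)=\sum_{v\in U}h_v$.

\begin{description}
\item[Definition] A \emph{cluster} is a connected subgraph of
$(G\cup G')\cap F$ with minimum degree at least $4$. Its \emph{root} is its
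lowest-numbered vertex. A vertex $i$ is \emph{bad} if it is the root of a
cluster whose vertex set $U$ satisfies $h(U)\leq i^{1/10}$, and each of whose
edges has an endpoint $u$ with $d_u\leq i^{1/10}$.
\end{description}

\begin{lemma}
\label{lem:root} Let $K$ be the largest bad vertex, or $1$ if there is none.
Then $\E K\lesssim1$.
\end{lemma}

\begin{proof}
Put $B=i^{1/10}$. A cluster that makes $i$ bad has $m$ vertices, where
$5\leq m\leq B$, and at least $2m$ edges. So it contains a spanning tree $T$
and $m$ further edges $e_1,\dots,e_m$. Mark each of these edges, including
those of $T$, with one of the graphs $G,G'$ containing it.

Fix such a marked configuration, with vertex set $U$. Let $E_r$ be the event
that the edges of $T$ and $e_1,\dots,e_r$ lie in their marked graphs and that
$h(U)\leq B+m-r$. Write $e_r=uv$ with $d_u\leq B$. On $E_r$, at least
$i-1-B\geq i/2$ vertices $z<i$ are not adjacent to $u$ in the graph marked on
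$e_r$. Apply Lemma~\ref{lem:switch} with any such $z$. Since $z\notin U$, no
other marked edge is removed. Moreover $h_u$ and $h_v$ do not increase, and
$h_y$ increases by at most one, so the result lies in $E_{r-1}$. Each result
arises at most $d_u$ times, because $z$ has become a neighbor of $u$. Hence
$\Pr(E_r)\leq(2B/i)\Pr(E_{r-1})$.

On $E_0$ the tree $T$ is present and $h(U)\leq2B$. Any pair $G,G'$ contains at
most $(2B)^m$ such marked trees on $m$ vertices through $i$, since they can be
grown from $i$ with at most $2B$ choices at each step. For each tree there are
at most $B^{2m}$ choices of the marked edges $e_1,\dots,e_m$. As a bad vertex
satisfies $i\geq5^{10}$,
\[
\Pr(i\text{ is bad})\leq\sum_{m\geq5}(4B^4/i)^m\lesssim i^{-3}.
\]
Multiplying by $i$ and summing proves the lemma.
\end{proof}

The next lemma compares biased and fair signs. In it, $e_1,\dots,e_N$ is the
standard basis of $\mathbf{R}^N$.

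\begin{lemma}
\label{lem:signs} Let $(v_\gamma)$ be a finite family of vectors of the form
$\pm e_a\pm e_b$, where $a=b$ is allowed. Suppose that
$\sum\xi_\gamma v_\gamma=0$ for some signs $\xi_\gamma=\pm1$. Let $P_0$ be the
probability of this equation for independent fair signs, and $P_1$ its
probability for independent signs with $|\E\xi_\gamma|\leq\tanh2$. Then
$P_1\leq C^NP_0$.
\end{lemma}

\begin{proof}
Let $M=\sum v_\gamma v_\gamma^{T}$. We prove that
\begin{equation}
P_1\leq C^N\det(I+M)^{-1/2},\qquad P_0\geq c^N\det(I+M)^{-1/2}. \label{det}
\end{equation}
By Fourier inversion, $P_1\leq\E\exp(-c\sum\sin^2(\theta\cdot v_\gamma))$,
where $\theta$ is uniform on $[0,2\pi]^N$. The function
$\tau(\alpha)=\frac12\arcsin(\sin2\alpha)$ is odd, $\pi$-periodic and
$1$-Lipschitz, so
$|\tau(\alpha)\pm\tau(\alpha')|\leq\frac\pi2|\sin(\alpha\pm\alpha')|$. The
vector $\phi=(\tau(\theta_a))_a$ is uniform on $[-\pi/4,\pi/4]^N$. Thus
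\[
P_1\leq\E e^{-c\phi^TM\phi}\leq C^N\int_{\mathbf{R}^N}
e^{-c\phi^T(I+M)\phi}\,d\phi ,
\]
which gives the first inequality.

For the second, discard zero vectors and regard the others as the edges of a
multigraph on $\{1,\dots,N\}$, with $\pm2e_a$ as a loop. Call the family
\emph{admissible} if all degrees are even and, in each component, the sum of
all coordinates of all the vectors is divisible by $4$. This property does not
depend on the signs of the vectors, so our family has it. We prove the lower
bound for all admissible families by induction on $N$, the case $N=0$ being
trivial.

Choose a vertex, say $1$, that is not a cut vertex of its component. After
changing signs, it has $\ell$ loops $2e_1$ and $2k$ other edges $e_1+w_i$, so
that $M_{11}=2k+4\ell$. Let $S_r$ be a sum of $r$ independent fair signs. For
$z$ in its support we have the standard estimates
\begin{equation}
e^{-z^2/r}\lesssim\sqrt{1+r}\,\Pr(S_r=z)\lesssim e^{-z^2/(4r)}, \label{binom}
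\end{equation}
reading $0/0$ as $0$. If $k=0$, then $\ell$ is even and (\ref{binom}) gives the
induction step at once. Let $k\geq1$ and $\mu=\min(k,\ell)$, and choose
$j\equiv\ell\pmod2$ with $\mu/12-1<j\leq\mu/12+1$. Then $0\leq j\leq\mu$. We
claim that for all $z$,
\begin{equation}
\Pr(S_\ell=z)\Pr(S_{2k}=2z)\geq c\,(1+M_{11})^{-1/2}\Pr(S_j=z). \label{minor}
\end{equation}
Indeed, $(1+\ell)(1+2k)\lesssim(1+j)(1+M_{11})$, and for $0<|z|\leq j$,
\[
\frac{z^2}{\ell}+\frac{2z^2}{k}-\frac{z^2}{4j}
\leq z^2\,\frac{12j-\mu}{4j\mu}\leq3 .
\]
So (\ref{minor}) follows from (\ref{binom}).

Pair the $2k$ edges uniformly at random and select $j$ of the pairs uniformly.
Give equal signs to the two edges of a selected pair and opposite signs to the
two edges of any other pair, with one independent fair choice for each pair.
The resulting vector $\zeta\in\{\pm1\}^{2k}$ is exchangeable, and its sum is
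distributed as $2S_j$. Its density with respect to fair signs, at a vector with
sum $2z$, is therefore $\Pr(S_j=z)/\Pr(S_{2k}=2z)$. The loops cancel this sum
with probability $\Pr(S_\ell=z)$. Hence (\ref{minor}) gives
\begin{equation}
P_0\geq c\,(1+M_{11})^{-1/2}\,\E P_0'. \label{step}
\end{equation}
Here $P_0'$ refers to the random family on $\{2,\dots,N\}$ obtained by deleting
the edges at $1$, adding $w_i+w_{i'}$ for each selected pair, and adding
$w_i-w_{i'}$ for each other pair. This family is admissible: degrees remain
even, no component is split, and the coordinate sum changes by
$2j+2\ell\equiv0\pmod4$.

Let $M'$ be the matrix of the new family, let $M_0$ be $M$ without its first
row and column, and put $w=\sum w_i$. Then
\[
\E M'=M_0-\beta ww^T+\beta\sum_iw_iw_i^T,\qquad\beta=\frac{1-2j/k}{2k-1}.
\]
The matrix $M_1=M_0-ww^T/(1+M_{11})$ is positive semidefinite, and
$\det(I+M)=(1+M_{11})\det(I+M_1)$. We have $|\beta|\leq1/k$ and
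\[
\beta\geq\frac1{2k}-\frac{j+1/2}{k^2},\qquad
\frac1{1+M_{11}}\leq\frac1{2k}-\frac{\mu}{3k^2}.
\]
So, as quadratic forms,
\[
\E M'\leq M_1+\frac{3}{2k^2}\,ww^T+\frac1k\sum_iw_iw_i^T .
\]
The last two terms are positive semidefinite with total trace at most $8$,
whence $\det(I+\E M')\leq e^8\det(I+M_1)$. Since $\det^{-1/2}$ is convex on
positive definite matrices, (\ref{step}), the induction hypothesis and Jensen's
inequality complete the proof of (\ref{det}).
\end{proof}

We return to the pair $G,G'$. Let $\mathcal H$ denote the information
consisting of $G\cap G'$ and the symmetric difference $H$ of $G$ and $G'$.
Given $\mathcal H$, the restriction of $\sigma$ to $H$ is uniform among the
\emph{balanced} signings of $H$, those whose sum at every vertex is zero.

\begin{lemma}
\label{lem:mgf} Let $Q$ be a real function on the edges of $H$, and let $U$ be
a vertex set meeting every edge on which $Q\neq0$, both determined by
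$\mathcal H$. With $Q\cdot\sigma=\sum_eQ_e\sigma_e$, and an absolute constant
$C_1$,
\[
\E\left[e^{Q\cdot\sigma}\mid\mathcal H\right]\leq\exp\left(C_1|U|+|Q|^2\right).
\]
\end{lemma}

\begin{proof}
If $|Q_e|>1$ then $Q_e\sigma_e\leq Q_e^2$, so we may assume $|Q_e|\leq1$ for
all $e$. At each vertex outside $U$, pair the positive edges with the negative
ones uniformly at random. The number of choices does not depend on $\sigma$.
Hence, given the unordered pairs, $\sigma$ is uniform among the balanced
signings in which paired edges have opposite signs.

The pairs divide $H$ into closed trails avoiding $U$, which play no role, and
trails $\gamma$ with both ends in $U$ and no interior vertex in $U$. Signs
alternate along $\gamma$, so they are given by a single sign $\xi_\gamma$.
Balance on $U$ is an equation $\sum\xi_\gamma v_\gamma=0$ as in
Lemma~\ref{lem:signs}. Only the first and last edges of a trail meet $U$, so
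$Q\cdot\sigma=\sum q_\gamma\xi_\gamma$ with $|q_\gamma|\leq2$ and
$\sum q_\gamma^2\leq2|Q|^2$. The conditional expectation of
$e^{Q\cdot\sigma}$ equals $(P_1/P_0)\prod\cosh q_\gamma$, where the biased
signs have means $\tanh q_\gamma$. Now use Lemma~\ref{lem:signs} and
$\cosh q\leq e^{q^2/2}$.
\end{proof}

We record the case of a single vertex. Let $X$ and $X'$ be the numbers of
neighbors of $v$ in a fixed set, in $G$ and $G'$ respectively. By
Lemma~\ref{lem:mgf} with $U=\{v\}$, the difference $X-X'$ is conditionally
sub-Gaussian on the scale $\sqrt{X+X'}$. Thus
$a=\|X-\E X\|_q\leq\|X-X'\|_q$ satisfies $a\lesssim\sqrt{q(\E X+a)}$, and so
\begin{equation}
\|X-\E X\|_q\lesssim q\sqrt{1+\E X},\qquad q\geq2. \label{row}
\end{equation}

\section{Quadratic forms}
\label{sec:forms}

We now pass from one linear function of $\sigma$ to all quadratic forms at
once. It is essential that the following bound involves the partial degrees
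$h_v$, which at a hub may be far smaller than $d_v$.

\begin{lemma}
\label{lem:form} Let $t\geq2$. Suppose that $F$ consists of all pairs, or that
every pair in $F$ has an endpoint of degree at most $t^2$. Then there is a
random variable $Z$, with $\|Z\|_q\lesssim q$ for $q\geq2$, such that
\begin{equation}
\Big|\sum_{uv\in F}\sigma_{uv}x_ux_v\Big|\leq
Z\sum_v\Big(t+\frac{h_v}{t}\Big)x_v^2\qquad\text{for all }x\in\mathbf{R}^n.
\label{form}
\end{equation}
If $\omega$ is the least value of $h(U)$ over the vertex sets of clusters
($\infty$ if there are none), then also
$\Pr(Z>C\text{ and }\omega>n^{1/10})\leq n^{-2}$.
\end{lemma}

\begin{proof}
Condition on $\mathcal H$, which determines the numbers $h_v$. Adjacency,
written $u\sim v$, refers to the graph $J=H\cap F$, in which $v$ has degree at
most $h_v$. For a vector $z$ put $W_v=\sum_{u\sim v}z_u^2$. A nonzero vector
$z$ with entries in $\{0,\pm1,\pm2,\pm4,\dots\}$ and support $U$ is called a
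\emph{pattern} if every $v\in U$ has at least four neighbors in $U$ and
satisfies $z_v^2W_v\geq t^2$. The components of $J[U]$ are then clusters. Let
$R$ be the set of their roots, and define
\[
b(z)=\sum_{v\in U}\Big(|z_v|+\frac{h_v}{t^2}\Big)
+\sum_{v=1}^n\min\Big(1,\frac{W_v}{t^2}\Big)^2 .
\]

\noindent\textbf{Claim 1:} There is a probability measure $\nu$, depending only
on $J$ and $t$, such that every pattern satisfies
\[
-\log\nu(z)\lesssim b(z)+\sum_{i\in R}\log i,\qquad|R|\log t\lesssim b(z).
\]

We first find a small sample that describes $z$. Put each $u\in U$ into a set
$S$ independently with probability $\min(1,z_u^2/t)$, and let
\[
\hat W_v=\sum_{u\in S,\ u\sim v}\max(t,z_u^2),\qquad
S'=\{v\in U:\hat W_v<W_v/2\}.
\]
Then $\E\hat W_v=W_v$. The variance of $\hat W_v$ is at most $tW_v$, and also
at most $t^2$ times the number of neighbors of $v$ in $U$. The first bound and
Chebyshev's inequality give
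$\Pr(v\in S\cup S')\leq\min(1,5z_v^2/t)\lesssim|z_v|/\sqrt t$. The second
gives $\E\sum_v\min(1,\hat W_v/t^2)^2\leq b(z)$. We can therefore fix $S$ with
\begin{equation}
\sqrt t\,|S\cup S'|+\sum_v\min(1,\hat W_v/t^2)^2\lesssim b(z). \label{sample}
\end{equation}
Every vertex of $U-S'$ has a neighbor in $S$, so $S\cup S'$ dominates $J[U]$.
Joining its vertices by paths of length at most three and adding the roots, we
obtain a set $T$ with $S\cup S'\cup R\subset T\subset U$ and
$|T|\leq3|S\cup S'|$, which meets each component of $J[U]$ in a connected set.
In particular $|R|\log t\leq|T|\log t\lesssim b(z)$.

Let $\nu$ be the law of the vector produced by the following experiment, all
choices being independent. Make each vertex $i$ a seed with probability
$(2i)^{-2}$, and open each edge of $J$ with probability $t^{-2}$. Let $T$ be
the set of vertices joined to a seed by an open path, and let $S$ be a uniform
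subset of $T$. Give each vertex of $T$ a value
$a\in\{\pm1,\pm2,\pm4,\dots\}$ with probability $1/(4|a|)$. This determines
$\hat W$. Finally, give each $v\notin T$ a value from the same distribution
with probability $\frac12\min(1,\hat W_v/t^2)^2$, and the value $0$ otherwise.

The experiment produces the particular set $T$ found above if the set of seeds
is $R$, a fixed spanning forest of $J[T]$ is open, and all edges leaving $T$
are closed. This has probability at least
\[
\tfrac12\,t^{-2|T|}\,e^{-2h(U)/t^2}\prod_{i\in R}(2i)^{-2}.
\]
The correct $S$ then has probability $2^{-|T|}$, and a correct nonzero value
has probability $1/(4|z_v|)$. A vertex $v\in U-T$ has
$\hat W_v\geq t^2/(2z_v^2)$, so it receives a nonzero value with probability at
least $1/(8z_v^4)$. A vertex $v\notin U$ receives $0$ with probability at least
$\exp(-\min(1,\hat W_v/t^2)^2)$. Multiplying these bounds and using
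(\ref{sample}) proves Claim~1.

\medskip\noindent\textbf{Claim 2:} Suppose that each pattern $z$ is assigned a
function $Q^z$ on the edges of $J[U]$, determined by $z$ and $\mathcal H$.
Then there is a random variable $Z_0\geq1$, satisfying the two probability
estimates stated for $Z$, such that for all patterns
\begin{equation}
|Q^z\cdot\sigma|\leq|Q^z|^2+Z_0\,b(z). \label{pattern}
\end{equation}

By Lemma~\ref{lem:mgf}, the sum over patterns
\[
Y=\sum_z\nu(z)\cosh(Q^z\cdot\sigma)\exp\left(-C_1|U|-|Q^z|^2\right)
\]
has expectation at most $1$. Each term is at most $Y$, so
\[
|Q^z\cdot\sigma|\leq|Q^z|^2+C_1|U|+\log(2Y)-\log\nu(z).
\]
Consider a component of $J[U]$ with vertex set $U'$ and root $i$. By the
definition of $K$ and the hypothesis on $F$, we have
$i\leq\max(K,t^{20},h(U')^{10})$. Also
$\log\omega\leq\log h(U')\leq2\log t+h(U')/t^2$. Summing over the components
and using Claim~1 gives
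\[
-\log\nu(z)\lesssim b(z)+|R|\log K,\qquad|R|\log\omega\lesssim b(z).
\]
Since $|R|\geq1$, (\ref{pattern}) holds with
\[
Z_0=C\left(1+\frac{\log K+\log^+Y}{\log\omega}\right).
\]
The moment bound follows from $\omega\geq20$, $\E Y\leq1$ and
Lemma~\ref{lem:root}. The other estimate follows from $K\leq n$ and
$\Pr(Y>n^2)\leq n^{-2}$. This proves Claim~2.

\medskip It remains to decompose a vector $x$ into patterns. Write
$\Lambda=\sum_v(t+h_v/t)x_v^2$. Rounding each nonzero entry independently and
without bias to a neighboring signed power of two preserves the expectation of
$\sum_F\sigma_{uv}x_ux_v$ and multiplies $\Lambda$ by at most $4$. So we may
assume that every entry is $0$ or $\pm2^i$ with $i\in\mathbf{Z}$. Put
$s_v=\sum_{u\sim v}x_u^2$. Then
\begin{equation}
\sum_vs_v/t\leq\Lambda,\qquad\sum_v|x_v|\sqrt{s_v}\leq\Lambda. \label{sv}
\end{equation}

We delete the vertices of the support of $x$ one at a time, always taking the
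lowest-numbered eligible vertex. At stage $i\in\mathbf{Z}$, a vertex $v$ is
eligible if at least one of the following holds:
\begin{itemize}
\item[(a)] $v$ has at most three remaining neighbors;
\item[(b)] $|x_v|\leq2^i$;
\item[(c)] $\rho_v<t^216^{i+1}$, where $\rho_v=x_v^2\sum_ux_u^2$ and $u$ runs
over the remaining neighbors of $v$.
\end{itemize}
First apply rule (a) alone as long as possible. No vertex is then eligible at
any sufficiently negative stage. Run through the stages in increasing order,
ending each when no vertex is eligible. If $U_i$ is the set remaining at the
start of stage $i$, then $z^i=2^{-i}x\mathbf{1}_{U_i}$ is a pattern or zero.

When $v$ is deleted, its edges to the remaining vertices are \emph{discarded}
if (a) holds, and otherwise receive the current stage $i$ as their
\emph{level} $l(uv)$. Since $\rho_v\leq x_v^2s_v$, we have the following
bounds. In case (a), the sum of $|x_ux_v|$ over these edges is at most
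$\sqrt3\,|x_v|\sqrt{s_v}$. In case (b), $\rho_v/(t4^i)\leq s_v/t$. In case (c),
$\rho_v/(t4^i)\leq4\sqrt{\rho_v}\leq4|x_v|\sqrt{s_v}$. By (\ref{sv}),
\begin{equation}
\sum_{\text{discarded}}|x_ux_v|+
\sum_{\text{not discarded}}\frac{x_u^2x_v^2}{t4^{l(uv)}}\lesssim\Lambda.
\label{peel}
\end{equation}

For a pattern $z$, run this procedure on $z$ itself; nothing is deleted before
stage $0$. Set $Q^z_{uv}=z_uz_v/(t4^{l(uv)})$ on the edges that receive a
level, and $Q^z_{uv}=0$ elsewhere. This is the assignment to which we apply
Claim~2. The procedure for $z^i$ is the procedure for $x$ from stage $i$
onward, with the stages shifted by $i$. Thus an edge of level $l$ for $x$ has
$Q^{z^i}_{uv}=x_ux_v/(t4^l)$ for $i\leq l$, and $Q^{z^i}_{uv}=0$ for $i>l$. As
$\sum_{i\leq l}4^i=\frac43\,4^l$,
\[
\sum_{\text{not discarded}}\sigma_{uv}x_ux_v
=\frac{3t}{4}\sum_i4^i\,Q^{z^i}\cdot\sigma,
\]
and $\frac{3t}4\sum_i4^i|Q^{z^i}|^2$ is the second sum in (\ref{peel}).
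Finally, summing geometric series,
\[
t\sum_i4^ib(z^i)\leq\sum_v\sum_{2^i\leq|x_v|}
\Big(t2^i|x_v|+\frac{4^ih_v}{t}\Big)
+t\sum_v\sum_i4^i\min\Big(1,\frac{s_v}{4^it^2}\Big)^2\lesssim\Lambda .
\]
Together with (\ref{pattern}) and (\ref{peel}), this proves (\ref{form}) with
$Z=CZ_0$.
\end{proof}

\section{The spectrum of a typical realization}
\label{sec:main}

Let $D=\mathrm{diag}(d_1,\dots,d_n)$. As in \cite{ABJ}, consider identical maps
$f$ coupled with strength $\kappa$ through the Laplacian $L=D^{-1}A-I$, so that
one time step takes the state $x$ to $(I+\kappa L)(f(x_1),\dots,f(x_n))^T$.
Denote the eigenvalues of $-L$ by
$0=\lambda_0\leq\lambda_1\leq\dots\leq\lambda_{n-1}$. A synchronous orbit with
Lyapunov exponent $\mu>0$ has negative transverse exponents when
$e^{\mu}|1-\kappa\lambda_i|<1$ for all $i\geq1$ \cite{JostJoy}, that is, when
\begin{equation}
\frac{1-e^{-\mu}}{\lambda_1}<\kappa<\frac{1+e^{-\mu}}{\lambda_{n-1}} .
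\label{window}
\end{equation}
It is therefore the relative error in $\lambda_1$ that matters for the
dynamics. Define
\[
\cE_G(x)=\sum_{uv\in E(G)}(x_u-x_v)^2,\qquad
\bE(x)=\E\,\cE_G(x)=\sum_{u<v}p_{uv}(x_u-x_v)^2 .
\]
The $\lambda_i$ are the min-max values of $\cE_G(x)/x^TDx$. Those of
$\bE(x)/x^TDx$ are the eigenvalues $\bar\lambda_i$ of $I-D^{-1}\bar A$, which
depend only on $\pi$.

We divide the vertices according to the scale of their degrees. For
$0\leq k\leq r=\lfloor\log_2(d_{\max}/\delta)\rfloor$, let
\[
\delta_k=2^k\delta,\qquad V_k=\{v:\delta_k\leq d_v<2\delta_k\},\qquad
N_k=\sum_{j\geq k}|V_j| .
\]
Some $V_k$ may be empty, but $N_k\geq1$, and the vertices of degree at least
$\delta_k$ are $1,\dots,N_k$. For $j>k$ put
\[
w_{jk}=\sum_{v\in V_j}\Big(1+\sum_{u\in V_k}p_{uv}\Big).
\]

\begin{lemma}
\label{lem:mean} For every $x\in\mathbf{R}^n$ there are numbers
$a_0,\dots,a_r$ such that, with $g_v=x_v-a_k$ for $v\in V_k$,
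\begin{gather}
\delta_k\sum_{v\leq N_k}(x_v-a_k)^2\leq2\bE(x),\qquad
\sum_vd_vg_v^2\leq4\bE(x), \label{m1}\\
\delta_iN_i(a_i-a_{i-1})^2\lesssim\bE(x),\qquad
\sum_{j>k}w_{jk}(a_j-a_k)^2\lesssim\bE(x) \label{m2}
\end{gather}
for $0\leq k\leq r$ and $1\leq i\leq r$.
\end{lemma}

\begin{proof}
Let $\tilde p$ be obtained from $p$ by setting $\tilde p_{vv}=p_{v,v+1}$ for
$v<n$. By Lemma~\ref{lem:switch}, its rows and columns are nonincreasing. Let
$a_k$ be the average of $x$ weighted by row $N_k$ of $\tilde p$, whose sum is
at least $\delta_k$. For $v\leq N_k$, Jensen's inequality gives
\[
\delta_k(x_v-a_k)^2\leq\sum_u\tilde p_{N_ku}(x_v-x_u)^2
\leq\sum_up_{vu}(x_v-x_u)^2 .
\]
The right side sums over all $v$ to $2\bE(x)$, which proves both parts of
(\ref{m1}). For the first part of (\ref{m2}), apply the first part of
(\ref{m1}) with $k=i$ and $k=i-1$ to the vertices $v\leq N_i$. For the second,
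note that for $v\in V_j$ and $u\in V_k$,
\[
a_j-a_k=(x_v-a_k)-g_v=(x_v-x_u)-g_v+g_u .
\]
Square the first expression and sum over $v$; square the second and sum over
$u,v$ with weights $p_{uv}$; then use (\ref{m1}).
\end{proof}

In particular $\bE(x)>0$ unless $x$ is constant, so $\bar\lambda_1>0$. We can
now prove the main result.

\begin{theorem}
\label{thm:main} There are absolute constants $C,c>0$ with the following
property. Let $\pi$ be a graphic sequence with smallest element $\delta\geq1$,
and let $0<\varepsilon\leq1$. Then all but a fraction
$Ce^{-c\varepsilon\sqrt\delta}$ of the realizations $G$ of $\pi$ satisfy
\begin{equation}
(1-\varepsilon)\bE(x)\leq\cE_G(x)\leq(1+\varepsilon)\bE(x)
\qquad\text{for all }x\in\mathbf{R}^n, \label{main}
\end{equation}
and consequently
$(1-\varepsilon)\bar\lambda_i\leq\lambda_i(G)\leq(1+\varepsilon)\bar\lambda_i$
for all $i$.
\end{theorem}

\begin{proof}
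We first introduce random variables that do not depend on $x$. Let $q\geq2$.
Let $X_{vk}$ and $X'_{vk}$ be the numbers of neighbors of $v$ in $V_k$, in $G$
and $G'$ respectively. For $j>k$ put
\[
R_{vk}=|X_{vk}-\E X_{vk}|+|X'_{vk}-\E X_{vk}|,\qquad
Y_{jk}=\Big(\frac1{w_{jk}}\sum_{v\in V_j}R_{vk}^2\Big)^{1/2},
\]
with $Y_{jk}=0$ if $V_j$ is empty. By (\ref{row}) and Minkowski's inequality in
$L^{q/2}$, we have $\|Y_{jk}\|_q\lesssim q$. In the same way,
\[
\Gamma_k=\sum_{i>k}\delta_i^{-1/2}\bigg[Y_{ik}
+\Big(\frac1{N_i}\sum_{j\geq i}|V_j|Y_{jk}^2\Big)^{1/2}\bigg]
\]
satisfies $\|\Gamma_k\|_q\lesssim q\delta_k^{-1/2}$. Let $F_k$ be the set of
pairs in $\{1,\dots,N_k\}$ that meet $V_k$. These sets partition all pairs. Let
$Z_k$ be given by Lemma~\ref{lem:form} for $F_k$ and $t_k=2\sqrt{\delta_k}$.

Now fix $x$, take $a_k$ and $g$ from Lemma~\ref{lem:mean}, and write
$\bE=\bE(x)$. Let $y^k_v=x_v-a_k$ for $v\leq N_k$, and $y^k_v=0$ otherwise. Let
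$\sigma_k(v)$ be the sum of $\sigma$ over the pairs of $F_k$ containing $v$.
Expanding $(y^k_u-y^k_v)^2$ on $F_k$ gives
\begin{equation}
\cE_G(x)-\cE_{G'}(x)=\sum_v\sum_k\sigma_k(v)(y^k_v)^2
-2\sum_k\sum_{uv\in F_k}\sigma_{uv}y^k_uy^k_v . \label{split}
\end{equation}

Consider the first sum. Let $v\in V_j$. Since $v$ has the same degree in both
graphs, $\sum_{k\leq j}\sigma_k(v)=0$, so we may subtract $g_v^2$ from each
$(y^k_v)^2=(g_v+a_j-a_k)^2$. This removes the term $k=j$, and for $k<j$ we have
$|\sigma_k(v)|\leq R_{vk}$. The first sum is therefore at most
$\sum_k(2I_k+T_k)$ in absolute value, where
\[
I_k=\sum_{j>k}\sum_{v\in V_j}R_{vk}|g_v||a_j-a_k|,\qquad
T_k=\sum_{j>k}\sum_{v\in V_j}R_{vk}(a_j-a_k)^2 .
\]
By the Cauchy--Schwarz inequality, (\ref{m1}) and (\ref{m2}),
\[
I_k\leq\sum_{j>k}Y_{jk}\sqrt{w_{jk}}\,|a_j-a_k|
\Big(\sum_{v\in V_j}g_v^2\Big)^{1/2}
\lesssim\bE\sum_{j>k}\delta_j^{-1/2}Y_{jk}\leq\Gamma_k\bE .
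\]
In $T_k$ we bound one factor $|a_j-a_k|$ by
$\sum_{k<i\leq j}|a_i-a_{i-1}|$ and change the order of summation. Using
Cauchy--Schwarz and both parts of (\ref{m2}),
\begin{align*}
T_k&\leq\sum_{i>k}|a_i-a_{i-1}|\sum_{j\geq i}
\sqrt{|V_j|}\,Y_{jk}\sqrt{w_{jk}}\,|a_j-a_k|\\
&\lesssim\sum_{i>k}\Big(\frac{\bE}{\delta_iN_i}\Big)^{1/2}
\Big(\sum_{j\geq i}|V_j|Y_{jk}^2\Big)^{1/2}\bE^{1/2}\leq\Gamma_k\bE .
\end{align*}

Next consider the second sum in (\ref{split}). The partial degrees for $F_k$
satisfy $h_v\leq2d_v$, and also $h_v\leq2\E X_{vk}+R_{vk}$ for $v\in V_j$ with
$j>k$. Hence
\[
\sum_vh_v(y^k_v)^2\leq4\sum_vd_vg_v^2+4\sum_{j>k}w_{jk}(a_j-a_k)^2+2T_k
\lesssim(1+\Gamma_k)\bE .
\]
Moreover $t_k|y^k|^2\lesssim\delta_k^{-1/2}\bE$ by (\ref{m1}). So
Lemma~\ref{lem:form} yields
\[
\Big|\sum_{uv\in F_k}\sigma_{uv}y^k_uy^k_v\Big|
\lesssim\delta_k^{-1/2}Z_k(1+\Gamma_k)\bE .
\]

Altogether, $|\cE_G(x)-\cE_{G'}(x)|\leq\Xi\,\bE(x)$ for all $x$, where
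\[
\Xi=C\sum_k\Big(\Gamma_k+\delta_k^{-1/2}Z_k(1+\Gamma_k)\Big).
\]
Since $\|Z_k\Gamma_k\|_q\leq\|Z_k\|_{2q}\|\Gamma_k\|_{2q}$ and the $\delta_k$
grow geometrically,
\[
\|\Xi\|_q\leq C_2\Big(\frac{q}{\sqrt\delta}+\frac{q^2}{\delta}\Big)
\]
with an absolute constant $C_2\geq1$. Averaging over $G'$ shows that
(\ref{main}) holds whenever $\E[\Xi\mid G]\leq\varepsilon$. Take
$q=\varepsilon\sqrt\delta/(2eC_2)$. If $q\geq2$, then
$\|\Xi\|_q\leq\varepsilon/e$, and by the inequalities of Jensen and Markov
(\ref{main}) fails with probability at most $e^{-q}$. If $q<2$, the bound
$e^{2-q}$ is trivial. The statement about eigenvalues follows from the min-max
principle.
\end{proof}

\begin{description}
\item[Remark] Inequality (\ref{main}) also determines the endpoints in
(\ref{window}), the eigenvalues of the combinatorial Laplacian, the size of
every cut, and all effective resistances, with relative error $O(\varepsilon)$
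for $\varepsilon\leq1/2$. The order $\delta^{-1/2}$ cannot be improved. For the
constant sequence with $\delta\leq(n-1)/2$ we have $\bar\lambda_i=n/(n-1)$ for
$i\geq1$, and every realization satisfies
\[
\sum_{i\geq1}(\lambda_i-\bar\lambda_i)^2
=\delta^{-2}\operatorname{tr}(A-\bar A)^2\geq\frac{n}{2\delta}.
\]
So some eigenvalue has relative error at least $1/(3\sqrt\delta)$.

\item[Remark] By symmetry, $p_{uv}$ for $u\neq v$ depends only on $d_u$ and
$d_v$. On functions of the degree, $D^{-1}\bar A$ acts as the degree
correlation matrix of the ensemble, whose $(d,d')$ entry is the probability
that a random edge at a vertex of degree $d$ leads to one of degree $d'$. The
remaining $\bar\lambda_i$ have the form $1+p_{uv}/d_u$ with $d_u=d_v$, and lie
in $[1,1+1/\delta]$.
\end{description}

The poor synchronizers constructed in \cite{ABJ} consist of two weakly linked
halves with similar degrees. Typical poor synchronizers have a different
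structure: their slow modes separate vertices of different degrees.

\begin{theorem}
\label{thm:slow} For every graphic sequence with smallest element
$\delta\geq1$, all but a fraction $Ce^{-c\sqrt\delta}$ of the realizations have
the following two properties. At most $\log_2(d_{\max}/\delta)$ of the
eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ are smaller than $1/8$. For every
eigenvector $x$ of $-L$ with eigenvalue $\lambda$ there is a vector $a$,
constant on each $V_k$, with
\[
(x-a)^TD(x-a)\leq8\lambda\,x^TDx .
\]
\end{theorem}

\begin{proof}
Assume (\ref{main}) with $\varepsilon=1/2$. Then (\ref{m1}) gives
$g^TDg\leq8\cE_G(x)$ for all $x$, which is the second property. The vectors
with $\sum_{v\in V_k}d_vx_v=0$ for all $k$ form a subspace of codimension at
most $r+1$. On it $x^TDx\leq g^TDg\leq8\cE_G(x)$, and the first property
follows from the min-max principle.
\end{proof}

For the distributions most common in applications we can say more. The typical
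spectrum is explicit, and the exceptional fraction tends to zero with $n$ even
for fixed $\delta$. Let $\eta$ be the share of the total degree carried by the
$d_{\max}$ vertices of highest degree:
\[
\eta=\frac{d_1+\dots+d_{d_{\max}}}{\Sigma},\qquad\Sigma=d_1+\dots+d_n .
\]

\begin{theorem}
\label{thm:light} Let $\pi$ be graphic with $\delta\geq1$ and $\eta\leq1/8$.
Then all but a fraction $C/n$ of its realizations satisfy
\[
|\lambda_i-1|\leq8\eta+C/\sqrt\delta\qquad\text{for all }i\geq1 .
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large. We use a standard switching estimate
\cite{McKay,GO}. If $E_0$ is a set of pairs contained in some realization and
$uv\notin E_0$, then
\begin{equation}
\Pr(uv\in G\mid E_0\subset G)\leq\frac{d_ud_v}{(1-4\eta)\Sigma-2|E_0|},
\label{edge}
\end{equation}
provided the denominator is positive. To see this, replace $uv,ab$ by $ua,vb$,
where $ab\notin E_0$ is an oriented edge, $a$ is neither equal nor adjacent to
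$u$, and $b$ is neither equal nor adjacent to $v$. The number of choices is at
least the denominator, and each result arises at most $d_ud_v$ times.

Let $d=(d_1,\dots,d_n)^T$. By (\ref{edge}), the symmetric matrix
$dd^T/((1-4\eta)\Sigma)-\bar A$ has nonnegative entries, and its $v$th row sum
is at most $8\eta d_v$. Hence $|x^T\bar Ax|\leq8\eta\,x^TDx$ whenever $d^Tx=0$.

Apply Lemma~\ref{lem:form} with $F$ the set of all pairs and $t=2\sqrt\delta$.
Averaging over $G'$ gives
\[
|x^T(A-\bar A)x|\lesssim\delta^{-1/2}\,\E[Z\mid G]\,x^TDx .
\]
Put $B=n^{1/10}$. We count clusters with $h(U)\leq B$ as in
Lemma~\ref{lem:root}, by a root, a marked spanning tree on $m$ vertices, and
$m$ further marked edges. By (\ref{edge}), each further edge has conditional
probability at most $4B^2/n$. Thus
\[
\Pr(\omega\leq B)\leq n\sum_{m\geq5}B^mB^{2m}(4B^2/n)^m\lesssim n^{-3/2}.
\]
So $\Pr(Z>C)\lesssim n^{-3/2}$. As $\|Z\|_3\lesssim1$, H\"older's inequality
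gives $\E[Z\mathbf{1}_{Z>C}]\lesssim1/n$. By Markov's inequality,
$\E[Z\mid G]\leq C+1$ with probability $1-O(1/n)$, and the theorem follows.
\end{proof}

\begin{description}
\item[Remark] Suppose that the degree distribution converges to a law with
finite mean, and that the average degree converges to this mean. The degrees
are then uniformly integrable, so $d_{\max}=o(n)$ and $\eta\to0$. This covers
Poisson and exponential tails and power laws with any exponent greater than
$2$. If $\delta$ exceeds an absolute constant, the fraction of realizations
with $\lambda_1<1/2$ is therefore $O(1/n)$ in all these cases.
\end{description}

The following example shows what can happen when $\eta$ is not small.

\begin{description}
\item[Example.] Take $\delta$ vertices of degree $n-1$, then $4a$ vertices of
degree $\delta+a$, and let all remaining vertices have degree $\delta$. The
first $\delta$ vertices are adjacent to all others, so a realization amounts to
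an $a$-regular graph on the middle $4a$ vertices. Fix $a$ and $\delta$ and let
$n\to\infty$. The eigenvalues of the $3\times3$ degree correlation matrix tend
to $1$, $-1$ and $a/(a+\delta)$. Hence $\bar\lambda_1\to\delta/(a+\delta)$,
while $\bar\lambda_2\geq1$ for large $n$. By the choice of $a$, the typical gap
can be made arbitrarily smaller than $\delta^{-1/2}$, so an additive estimate
of that order would not locate it. Furthermore, the $a$-regular graph is
disconnected with a positive probability that does not depend on $n$, and in
that case $\lambda_2\leq\delta/(a+\delta)+o(1)$. Thus the exceptional fraction
in Theorem~\ref{thm:main} need not tend to zero as $n\to\infty$ with $\delta$
fixed.
\end{description}

\section{Discussion and conclusion}

The construction of \cite{ABJ} shows that the degrees cannot certify that a
particular network synchronizes. Theorem~\ref{thm:main} shows that, when the
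minimum degree is large, they do determine the Laplacian spectrum of almost
every network having those degrees. Call a realization a poor synchronizer if
$\lambda_1\leq\theta$, where the level $\theta$ may depend on the sequence in
any way. The proportion of poor synchronizers is at most
$Ce^{-c\varepsilon\sqrt\delta}$ if $\theta<(1-\varepsilon)\bar\lambda_1$, and
at least $1-Ce^{-c\varepsilon\sqrt\delta}$ if
$\theta\geq(1+\varepsilon)\bar\lambda_1$. For $\varepsilon<1$ the same bounds
hold among connected realizations, since (\ref{main}) implies connectedness.
No estimate for the total number of realizations is needed, and the numbers
$\bar\lambda_i$ can be estimated from a single uniform sample.

These conclusions concern the uniform distribution on realizations. A growth
rule such as preferential attachment induces a different distribution, which
may be concentrated on the exceptional set. We have also made no attempt to
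compute the constants, and our results give no lower bound on the gap for small
minimum degrees such as $3$.

Two questions remain. Outside the range of Theorem~\ref{thm:light}, we have no
closed formula for $\bar\lambda_1$ in terms of the degrees. It would also be
useful to know whether $\bar A$ can be replaced in (\ref{main}), for every
sequence and with the same error, by the maximum entropy matrix studied in
\cite{CDS,Mehrdad}.

\begin{thebibliography}{99}

\bibitem{ARY} L. Addario-Berry, B. Reed, and C. Yap. Diameters and mixing times
for giant components of random graphs with given degrees. arXiv:2605.16511,
2026.

\bibitem{ABJ} F. M. Atay, T. B\i y\i ko\u{g}lu, and J. Jost. Synchronization of
networks with prescribed degree distributions. \emph{IEEE Trans. Circuits Syst.
I}, 53:92--98, 2006. arXiv:nlin/0407024.

\bibitem{ABJ2} F. M. Atay, T. B\i y\i ko\u{g}lu, and J. Jost. Network
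synchronization: Spectral versus statistical properties. \emph{Physica D},
224:35--41, 2006.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721, 2012.

\bibitem{BL} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal
spectral gap. \emph{Combinatorica}, 26:495--519, 2006.

\bibitem{BFSU} A. Z. Broder, A. M. Frieze, S. Suen, and E. Upfal. Optimal
construction of edge-disjoint paths in random graphs. \emph{SIAM J. Comput.},
28:541--573, 1998.

\bibitem{CDS} S. Chatterjee, P. Diaconis, and A. Sly. Random graphs with a
given degree sequence. \emph{Ann. Appl. Probab.}, 21:1400--1435, 2011.

\bibitem{CGJ} N. Cook, L. Goldstein, and T. Johnson. Size biased couplings and
the spectral gap for random regular graphs. \emph{Ann. Probab.}, 46:72--125,
2018.

\bibitem{DM} A. Dogon and G. Maor. Strong convergence for zig-zag products and
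typical spectra of irregular graphs. arXiv:2611.09732, 2026.

\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture
and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{FKS} J. Friedman, J. Kahn, and E. Szemer\'edi. On the second
eigenvalue of random regular graphs. In \emph{Proc. 21st STOC}, 587--598, 1989.

\bibitem{GO} P. Gao and Y. Ohapkin. Subgraph probability of random graphs with
specified degrees and applications to chromatic number and connectivity.
arXiv:2007.02216, 2020.

\bibitem{GMS} C. Gkantsidis, M. Mihail, and A. Saberi. Conductance and
congestion in power law graphs. In \emph{Proc. SIGMETRICS}, 148--159, 2003.

\bibitem{IMZ} M. Isaev, B. D. McKay, and R.-R. Zhang. Cumulant expansion for
counting Eulerian orientations. arXiv:2309.15473, 2023.

\bibitem{JostJoy} J. Jost and M. P. Joy. Spectral properties and
synchronization in coupled map lattices. \emph{Phys. Rev. E}, 65:016201, 2002.

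\bibitem{KTV} R. Kannan, P. Tetali, and S. Vempala. Simple Markov-chain
algorithms for generating bipartite graphs and tournaments. \emph{Random
Structures Algorithms}, 14:293--308, 1999.

\bibitem{KS} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for
Laplacians: fast, sparse, and simple. In \emph{Proc. 57th FOCS}, 573--582,
2016.

\bibitem{McKay} B. D. McKay. Subgraphs of random graphs with specified degrees.
\emph{Congr. Numer.}, 33:213--223, 1981.

\bibitem{Mehrdad} B. Mehrdad. Graphs versus loopless digraphs with a given
degree sequence, and convergence of uniformly random graphs at every density.
arXiv:2611.02191, 2026.

\bibitem{Oliveira} R. I. Oliveira. Concentration of the adjacency matrix and of
the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

\bibitem{Sapozhenko} A. A. Sapozhenko. On the number of connected subsets with
given cardinality of the boundary in bipartite graphs (in Russian).
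\emph{Metody Diskret. Analiz.}, 45:42--70, 1987.

\bibitem{Schrijver} A. Schrijver. Bounds on the number of Eulerian
orientations. \emph{Combinatorica}, 3:375--380, 1983.

\bibitem{SS} D. A. Spielman and N. Srivastava. Graph sparsification by
effective resistances. \emph{SIAM J. Comput.}, 40:1913--1926, 2011.

\bibitem{TY} K. Tikhomirov and P. Youssef. The spectral gap of dense random
regular graphs. \emph{Ann. Probab.}, 47:362--419, 2019.

\bibitem{Wu} C. W. Wu. Synchronizability of networks of chaotic systems coupled
via a graph with a prescribed degree sequence. \emph{Phys. Lett. A},
346:281--287, 2005.

\end{thebibliography}

\end{document}
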